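\documentclass[review]{elsarticle}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mult}{mult}

\begin{document}
\begin{frontmatter}

\title{Orthogonal Polynomial Neural Operators at Every Resolution:\\ Sobolev Universality and the Robin Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orthogonal polynomial neural operator (OPNO) of Liu et al.\ produces outputs that satisfy Dirichlet, Neumann or Robin boundary conditions (BCs) exactly, and its weights can be used on any Chebyshev grid. Its universal approximation theorem, however, measures the error in $L^2$ and does not follow the network from one grid to another. We prove a sharp theorem for the fully discrete model in every Sobolev norm $H^r$. For any continuous operator on a compact set, a single three-layer GELU OPNO comes within $\epsilon$ of the smallest error attainable by any method with the same grid data and output space, on all grids at once. For Dirichlet and Neumann BCs, one spectral mode suffices for every $r$. For Robin BCs in dimension $d\ge2$, one mode suffices if $r\le 3/2$, and no fixed number of modes suffices if $r>3/2$, whatever the depth and width. Above this threshold we determine the largest output space on which $m\ge2$ modes are universal. The obstruction is a rigidity property: a GELU network that satisfies a Robin condition on a face agrees there, up to a constant, with its linear part.
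\end{abstract}

\begin{keyword}
neural operator \sep spectral method \sep universal approximation \sep boundary conditions \sep resolution invariance
\MSC 41A65 \sep 65D15 \sep 68T07 \sep 12H05
\end{keyword}
\end{frontmatter}

\section{Introduction}

A spectral solver for a boundary value problem respects the BCs, approximates derivatives as well as values, and stays accurate when the grid is refined. Learned solvers are expected to do the same with weights that are chosen only once. Can one neural operator meet all three demands, and how many spectral modes does it need?

Universal approximation of operators goes back to Chen and Chen \cite{chen}. For the Fourier neural operator \cite{fno} it was proved by Kovachki, Lanthaler and Mishra \cite{klm}, and Kovachki et al.\ \cite{no} showed that the discretizations of a fixed neural operator converge under mesh refinement. Lanthaler, Li and Stuart \cite{lls} proved that a single mode, the spatial average, gives universality in Sobolev norms; see \cite{meta} for a recent extension. Their theorem is the closest earlier result to ours. It concerns the continuum network, and the BCs hold only approximately \cite[Remark 2.4]{lls}. Furuya et al.\ \cite{graph} treat grid refinement for transformers by means of measures on the graph of the input, and Subedi and Tewari \cite{zero} study when training on a coarse grid can succeed on a finer one. BCs have been built into networks through multiplication by fixed functions \cite{lagaris} and through kernel corrections \cite{boon}, and boundary data have been supplied through learned extensions \cite{mousavi}.

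The OPNO of Liu, Wang, Bao, Qian, Zhang and Song \cite{opno} works on the cube $I^d$, $I=[-1,1]$, in a polynomial basis adapted to the BCs, and it ends with a projection onto that basis. The main theorem of \cite{opno} (Theorem 3.2 there) states that a continuous operator
\[
\cG:H^s(I^d;\R^{d_a})\to L^2(I^d;\R^{d_u})
\]
can be approximated by OPNOs uniformly on compact sets. The network constructed in the proof uses exact integrals, biases that depend on $x$, and a number of modes that grows with the accuracy. It does not include the final projection.

That projection is the difficulty in stronger norms. On a grid of degree $N$ it repairs a boundary defect by adding multiples of the Chebyshev polynomials $T_{N-1}$ and $T_N$. A fixed defect, however small, therefore makes the output diverge in $H^r$ as $N\to\infty$ when $r>3/2$. Approximate BCs, as in \cite{lls}, are of no use here: the network must satisfy the BCs exactly \emph{before} the projection.

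In Section \ref{sec:sol} we formulate approximation on all grids at once. In Section \ref{sec:opno} we recall the OPNO and state the theorems, which are discussed in Section \ref{sec:disc} and proved in the appendices. They establish the following properties, which to our knowledge are new.

\textbf{Near-optimal error on every grid.} One set of weights is within $\epsilon$ of the best possible $H^r$ error at every resolution $N\ge2$, coarse grids included, with exact BCs. The exponent $r\ge0$ is arbitrary, and three layers of bandwidth one are enough.

\textbf{One mode for Dirichlet and Neumann BCs.} For these BCs, in any combination, a single mode suffices for all $r$ and for every smooth, Lipschitz, non-polynomial activation.

\textbf{A sharp threshold for Robin BCs.} With GELU, the activation used in \cite{opno}, and $d\ge2$, a bounded number of modes suffices if and only if $r\le3/2$.

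\section{Spectral Operator Learning at Every Resolution}\label{sec:sol}

In each coordinate we fix two boundary functionals
\[
B_\pm u=\eta_\pm u(\pm1)\pm\zeta_\pm u'(\pm1),\qquad \eta_\pm,\zeta_\pm\ge0,\quad \eta_\pm+\zeta_\pm>0,
\]
whose constants may depend on the coordinate. The BCs require $B_\pm u=0$ in every variable. A face of $I^d$ is \emph{Dirichlet} if its $\zeta$ vanishes, \emph{Neumann} if its $\eta$ vanishes, and \emph{Robin} otherwise. Vector-valued functions are treated componentwise, and we omit $d_a,d_u$ from the notation. For a multi-index, $|k|=\max_i k_i$.

For $N\ge2$, let $V_N$ be the space of polynomials of degree at most $N$ in each variable that satisfy the BCs. It is the tensor product of the corresponding spaces in one variable. Put $V_\infty=\bigcup_NV_N$, and let $H^r_B$ be the closure of $V_\infty$ in $H^r(I^d)$, for real $r\ge0$. This space contains every smooth function that satisfies the BCs (\ref{app:cheb}). In particular, $H^0_B=L^2$.

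The Chebyshev--Gauss--Lobatto (CGL) nodes are $\cos(j\pi/N)$, $0\le j\le N$. The cell of the $j$-th node is $\{\cos t: t\in[0,\pi],\ |t-j\pi/N|\le\pi/(2N)\}$. In $I^d$ we take products. Let
\[
d\lambda=\prod_{i=1}^d\frac{dx_i}{\pi\sqrt{1-x_i^2}},
\]
and let $\lambda_N$ give each node the $\lambda$-measure of its cell. This is the normalized CGL quadrature.

The \emph{data} $\Lambda_Na$ of an input $a\in H^s$ are its Lebesgue averages over the cells. If $s>d/2$, its nodal values may be used instead. We identify the data with a piecewise constant function. For either choice, $\Lambda_N$ is continuous on $H^s$ and
\begin{equation}\label{eq:data}
\Lambda_{N_n}a_n\to a\ \text{ in }L^2\qquad\text{whenever }N_n\to\infty\text{ and }a_n\to a\text{ in }H^s .
\end{equation}

Given a compact set $K\subset H^s$ and a continuous map $\cG:K\to H^r$, our benchmark is the optimal recovery error
\begin{equation}\label{eq:eN}
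e_N=\inf_\Phi\ \sup_{a\in K}\|\Phi(\Lambda_Na)-\cG(a)\|_{H^r},
\end{equation}
where $\Phi$ ranges over \emph{all} maps from grid data to $V_N$. No method with these data and this output space has a smaller error. This includes spectral Galerkin schemes and networks trained for that one grid.

\section{The OPNO and its approximation theorems}\label{sec:opno}

\subsection{Chebyshev transform and output projection}

For a grid function $v$, let $I_Nv=\sum_{|k|\le N}\hat v_kT_k$ be its interpolant. Then
\begin{equation}\label{eq:coef}
\hat v_k=c_{k,N}\int vT_k\,d\lambda_N,\qquad 1\le c_{k,N}\le2^d,\quad c_{0,N}=1,
\end{equation}
and $c_{k,N}$ is independent of $N$ for $N>|k|$. The compact basis \cite{shen} consists of the unique polynomials $\phi_k=T_k+a_kT_{k+1}+b_kT_{k+2}$ with $B_\pm\phi_k=0$. Their tensor products, also written $\phi_k$, with $|k|\le N-2$ form a basis of $V_N$.

The Chebyshev coefficients with $|k|\le N-2$ of an element of $V_N$ are related to its coefficients in this basis by a unit triangular matrix. Hence there is a unique $\Pi_Nv\in V_N$ whose Chebyshev coefficients with $|k|\le N-2$ are the $\hat v_k$. This is the output projection of \cite{opno}, computed there by the fast compacting transform followed by the backward transform. It is a tensor product of one-dimensional projections, and it fixes $V_N$.

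\subsection{Structure of the OPNO}

Throughout, the activation $\sigma$ is smooth, Lipschitz and not a polynomial. At resolution $N$, an OPNO with $L$ layers computes the grid functions
\begin{align*}
v^{(0)}(x)&=P\big(x,\Lambda_Na(x)\big),\\
v^{(l+1)}&=v^{(l)}+\sigma\Big(W_lv^{(l)}+b_l+\sum_{|k|\le N-2}\phi_k\sum_{|j|\le N}A_{l,kj}\,\hat v^{(l)}_j\Big),\qquad 0\le l<L,
\end{align*}
and returns
\[
\cG^N_\theta(a)=\Pi_N\,Q(v^{(L)})\in V_N .
\]
Here $P$ and $Q$ are affine, the $b_l$ are constant vectors, and $W_l$, $A_{l,kj}$ are matrices acting on the channels. Only finitely many $A_{l,kj}$ are nonzero. The parameters $\theta$ do not depend on $N$. The OPNO has \emph{$m$ modes} if $A_{l,kj}=0$ for $|k|\ge m$, and \emph{bandwidth one} if $A_{l,kj}=0$ for $j\ne k$.

Some statements use the identity
\begin{equation}\label{eq:odd}
\sigma(t)-\sigma(-t)=t .
\end{equation}
It holds for softplus, for SiLU, and for GELU, which is
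\[
\sigma(t)=\frac t2+tE(t),\qquad E(t)=\frac1{\sqrt{2\pi}}\int_0^te^{-z^2/2}\,dz .
\]

\subsection{Approximation theorems}

\begin{thm}[Universal approximation at every resolution]\label{thm:uat}
Let $s,r\ge0$, let $K\subset H^s(I^d;\R^{d_a})$ be compact, let $\cG:K\to H^r(I^d;\R^{d_u})$ be continuous, and let $\epsilon>0$. In each of the cases below there is an OPNO with three layers and bandwidth one such that
\begin{equation}\label{eq:main}
\sup_{a\in K}\|\cG^N_\theta(a)-\cG(a)\|_{H^r}\le e_N+\epsilon\qquad\text{for every }N\ge2 .
\end{equation}
\begin{enumerate}
\item[(a)] There is no Robin face. One mode suffices.
\item[(b)] $r\le3/2$. One mode suffices.
\item[(c)] $d=1$ and \eqref{eq:odd} holds. Two modes suffice.
\item[(d)] \eqref{eq:odd} holds. The number of modes may depend on $K$, $\cG$ and $\epsilon$.
\end{enumerate}
Moreover, $e_N\to\max_{a\in K}\dist(\cG(a),H^r_B)$, which is zero if and only if $\cG(K)\subset H^r_B$.
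\end{thm}

The next theorem describes what a fixed number of modes can do in the remaining case. Define
\[
V^0=\{u\in V_\infty:\ u=0\text{ on every Robin face}\},\qquad Y^r_m=\overline{V_{m+1}+V^0}^{\,H^r}.
\]

\begin{thm}[The output space of $m$ modes]\label{thm:robin}
Let $\sigma$ be GELU, $r>3/2$ and $m\ge2$.
\begin{enumerate}
\item[(a)] For $K$, $\cG$ and $\epsilon$ as above, there is an OPNO with $m$ modes, three layers and bandwidth one such that
\[
\limsup_{N\to\infty}\ \sup_{a\in K}\|\cG^N_\theta(a)-\cG(a)\|_{H^r}\le\max_{a\in K}\dist(\cG(a),Y^r_m)+\epsilon .
\]
\item[(b)] For every OPNO with $m$ modes, of any depth, width and bandwidth, and every $g\in H^r$,
\[
\liminf_{N\to\infty}\|\cG^N_\theta(0)-g\|_{H^r}\ge\dist(g,Y^r_m).
\]
\item[(c)] If $d\ge2$ and some face is Robin, then $Y^r_m\ne H^r_B$.
\end{enumerate}
\end{thm}

Call a class of OPNOs \emph{universal under refinement} for a set $Y\subset H^r$ if, for every compact $K$, every continuous $\cG:K\to Y$ and every $\epsilon>0$, one member of the class has $H^r$ error at most $\epsilon$ on $K$ for all large $N$. Part (a), together with part (b) applied to constant operators, says that $Y^r_m$ is the largest such set for $m$ modes. The two theorems give a complete classification.

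\begin{cor}[Robin threshold]
There is an $m$ such that GELU OPNOs with $m$ modes are universal under refinement for $H^r_B$ if and only if there is no Robin face, or $d=1$, or $r\le3/2$.
\end{cor}

Theorem \ref{thm:uat} and Theorem \ref{thm:robin}(a) are proved in \ref{app:uat}. The rest of Theorem \ref{thm:robin} is proved in \ref{app:rigid}.

\section{Discussions}\label{sec:disc}

\textbf{The original theorem.} The $L^2$ theorem of \cite{opno} is contained in the case $r=0$ of Theorem \ref{thm:uat}(b), since $H^0_B=L^2$. Our proof also treats $N=\infty$, where the network receives $a$ itself, uses exact integrals and omits the projection. The same weights then have error at most $\lim_Ne_N+\epsilon$. In cases (a), (c) and (d), this continuum network satisfies the BCs exactly.

\textbf{Larger architectures.} The proof of Theorem \ref{thm:robin}(b) is unchanged if $P$ and $Q$ are GELU networks and $P$ contains a spectral layer with $m$ modes, as in \cite{opno}. Polynomial biases $b_l(x)$ of unrestricted degree do not restore universality either; see the end of \ref{app:rigid}.

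\textbf{A remedy.} The threshold arises because the degree of the output projection is tied to the grid. Suppose that the projection instead returns the element of $V_{\min(M,N)}$ with Chebyshev coefficients $\hat v_k$ for $|k|\le\min(M,N)-2$, where $M$ is a hyperparameter. This map fixes $V_{\min(M,N)}$ and is bounded from the maximum norm to $H^r$, uniformly in $N$. Lemmas \ref{lem:reduce} and \ref{lem:two} then give \eqref{eq:main}, for a suitable $M$, with two layers and one mode for all BCs and all $r$.

\textbf{Other activations.} The lower bound rests on algebraic properties of GELU. Its proof excludes relations such as
\[
2\coth(1)\,\big(\sigma(y+1)-\sigma(y)\big)=\sigma'(y)+\sigma'(y+1)+\sinh^2(1)\,\sigma'(y)\sigma'(y+1),
\]
which does hold for $\sigma=\tanh$. We make no claim about the threshold for other activations.

\section{Conclusion}

A single three-layer OPNO can match the best method on every Chebyshev grid, up to any prescribed tolerance, in any Sobolev norm and with exact BCs. Dirichlet and Neumann conditions need one mode. For GELU, Robin conditions in two or more dimensions need an unbounded number of modes exactly when $r>3/2$. These results concern expressivity. They give no bound on the width and do not assert that training finds the weights.

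\appendix

\section{Chebyshev polynomials and the output projection}\label{app:cheb}

We begin in one variable. Put $\kappa^\pm_k=\eta_\pm+\zeta_\pm k^2$, so that $B_+T_k=\kappa_k^+$ and $B_-T_k=(-1)^k\kappa_k^-$. For $N\ge2$, the polynomial
\[
\ell_{+,N}=\frac{\kappa^-_NT_{N-1}+\kappa^-_{N-1}T_N}{\kappa^-_N\kappa^+_{N-1}+\kappa^-_{N-1}\kappa^+_N}
\]
satisfies $B_+\ell_{+,N}=1$ and $B_-\ell_{+,N}=0$. Define $\ell_{-,N}$ symmetrically. The two Chebyshev coefficients of $\ell_{\pm,N}$ have modulus at most $1/\kappa^\pm_{N-1}$. They are thus bounded, and they are $O(N^{-2})$ unless the end is Dirichlet. We have
\begin{equation}\label{eq:tau}
\Pi_Nv=I_Nv-\sum_\pm(B_\pm I_Nv)\,\ell_{\pm,N}.
\end{equation}

\begin{lemma}\label{lem:phi}
The zeros of $\phi_0$ in $I$ are exactly the Dirichlet ends, and they are simple. There is a linear map $R:C(I)\to V_3$ such that $Rv$ depends only on the values of $v$ at the Robin ends and agrees with $v$ there.
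\end{lemma}

\begin{proof}
The BCs give $\phi_0\,\partial_n\phi_0\le0$ at both ends. If $\phi_0$ is affine, integration by parts gives $\int(\phi_0')^2\le0$, so $\phi_0=1$. Otherwise one of $\pm\phi_0$, call it $w$, is strictly concave. Its minimum is attained only at ends, and $\partial_nw<0$ at such an end. The relation $\eta w=-\zeta\partial_nw$ shows that the minimum is zero if this end is Dirichlet and positive otherwise. The first claim follows.

If there is no Robin end, take $R=0$. If there is one, use a multiple of $\phi_0$. If there are two, an element of $V_3$ that vanishes at both has two double zeros and is zero. Evaluation at the ends is then an isomorphism from $V_3$ to $\R^2$.
\end{proof}

\begin{lemma}\label{lem:32}
$\|T_N\|_{H^{3/2}(I)}\le CN^2$ for $N\ge1$.
\end{lemma}

\begin{proof}
The formula $T_N(\cos t)=\cos Nt$, Markov's inequality and the equation $(1-x^2)T_N''=xT_N'-N^2T_N$ give
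\[
|T_N'|\le\min\big(N^2,N(1-x^2)^{-1/2}\big),\qquad |T_N''|\le\min\big(N^4,2N^2(1-x^2)^{-1}\big).
\]
Hence $\|T_N'\|_{L^3}\le CN^{4/3}$ and $\|T_N''\|_{L^{3/2}}\le CN^{8/3}$. Extend $T_N'$ by reflection and a fixed cutoff to a function $f$ on $\R$. The same bounds hold for $f$ and $f'$. The Hilbert transform $\mathcal H$ is bounded on $L^{3/2}$, so
\[
|f|^2_{H^{1/2}}=c\Big|\int f\,\mathcal H(f')\Big|\le C\|f\|_{L^3}\|f'\|_{L^{3/2}}\le CN^4 .
\]
The $L^2$ norms of $T_N$ and $T_N'$ are $O(N^{4/3})$.
\end{proof}

Call a face \emph{constrained} if it is Dirichlet or if $r>3/2$.

\begin{lemma}[Stability of the projection]\label{lem:stable}
For every $r\ge0$ there are an integer $q\ge\max(r,1)$ and a constant $C$ such that
\[
\|\Pi_Nu\|_{H^r}\le C\|u\|_{C^q}
\]
for all $N\ge2$ and all $u\in C^\infty(I^d)$ that satisfy the BCs on the constrained faces.
\end{lemma}

\begin{proof}
In one variable, let $Jv=v-\sum(B_\pm v)\ell_{\pm,2}$, with the sum over the constrained ends. We claim that
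\begin{equation}\label{eq:Tk}
\sup_{N\ge2}\|\Pi_NJT_k\|_{H^r(I)}\le C(1+k)^c
\end{equation}
for some $C$ and $c$.

If $k\le N$, then $I_NJT_k=JT_k$, and the terms of \eqref{eq:tau} at constrained ends vanish. An unconstrained end is not Dirichlet and occurs only when $r\le3/2$. For such an end, $\|\ell_{\pm,N}\|_{H^r}\le C$ by Lemma \ref{lem:32}. The quantities $\|JT_k\|_{H^r}$ and $|B_\pm JT_k|$ grow polynomially in $k$, by Markov's inequality.

If $k>N$, then $I_NT_k$ is a Chebyshev polynomial of degree at most $N$, by aliasing. By \eqref{eq:tau}, $\Pi_NJT_k$ has degree less than $k$ and maximum norm $O(k^2)$. Markov's inequality gives \eqref{eq:Tk} again.

In $d$ variables, expand $u=\sum_ku_kT_k$. The series converges in $C^\infty$, and $|u_k|\le C_q\|u\|_{C^q}(1+|k|)^{-q}$. The tensor product of the maps $J$ fixes $u$, so
\[
\Pi_Nu=\sum_ku_k\bigotimes_i\Pi_NJT_{k_i}.
\]
Now use $\|\bigotimes_if_i\|_{H^r}\le C\prod_i\|f_i\|_{H^r}$ and \eqref{eq:Tk}, with $q>cd+d$.
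\end{proof}

Taking all ends in the definition of $J$, and applying the tensor product to Chebyshev partial sums, we also see that every smooth function satisfying the BCs is a $C^\infty$ limit of elements of $V_\infty$.

\section{Proof of the Universal Approximation Theorem}\label{app:uat}

A \emph{shallow network} is a finite linear combination of functions $\sigma(w\cdot z+b)$. We use two classical facts.
\begin{itemize}
\item For smooth non-polynomial $\sigma$, shallow networks approximate every function in $C^q(\R^n)$, with its derivatives up to order $q\ge0$, uniformly on compact sets \cite[Theorems 3.1 and 4.1]{pinkus}.
\item If $\rho$ is continuous, bounded and nonconstant, a finite measure $\nu$ on $\R^n$ is determined by the integrals $\int\rho(w\cdot z+b)\,d\nu$, for $w\in\R^n$ and $b\in\R$ \cite[Theorem 5]{hornik}.
\end{itemize}
The first two steps below adapt known ideas: graph measures \cite{graph}, the passage from local to global best approximation of set-valued maps \cite{olech}, and encoding by averaged features \cite{lls,pevny}. The third step enforces the BCs.

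\subsection{Reduction to a continuous map of finite rank}

Give $\mathcal N=\{2,3,\dots,\infty\}$ its usual compact topology, and put $\lambda_\infty=\lambda$ and $\Lambda_\infty a=a$. Let $\mu_{N,a}$ be the law of $(x,\Lambda_Na(x))$ when $x$ has law $\lambda_N$. For finite $N$ and bounded continuous $f$,
\[
\int f\,d\mu_{N,a}=\int f\big(x_N(x),\Lambda_Na(x)\big)\,d\lambda(x),
\]
where $x_N(x)$ is the node of the cell containing $x$. Convergence in $L^2$ implies convergence in $\lambda$-measure. By \eqref{eq:data} and bounded convergence, $(N,a)\mapsto\mu_{N,a}$ is therefore continuous on $\mathcal N\times K$ for the weak topology of measures. Its image $X$ is a compact metric space. Knowing $\mu_{N,a}$ is equivalent to knowing $N$ and $\Lambda_Na$. Since $\mathcal N\times K\to X$ is a quotient map, $N$ is a continuous function on $X$.

For a subspace $W\subset V_\infty$, define $e_N(W)$ by \eqref{eq:eN} with $\Phi$ taking values in $W\cap V_N$. Put $e_\infty(W)=\max_{a\in K}\dist(\cG(a),W)$.

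\begin{lemma}\label{lem:reduce}
We have $e_N(W)\to e_\infty(W)$. For every $\epsilon>0$ there are $M<\infty$ and a continuous map $U:X\to W\cap V_M$ such that
\[
U(\mu_{N,a})\in V_N,\qquad\|U(\mu_{N,a})-\cG(a)\|_{H^r}<e_N(W)+\epsilon/2
\]
for all $(N,a)\in\mathcal N\times K$.
\end{lemma}

\begin{proof}
Let $\delta_N$ be the supremum of $\|\cG(a)-\cG(a')\|_{H^r}$ over $a,a'\in K$ with $\Lambda_Na=\Lambda_Na'$. Compactness and \eqref{eq:data} give $\delta_N\to0$. Choosing one input for each value of the data, we get
\[
e_\infty(W)\le e_N(W)\le\delta_N+\max_{a\in K}\dist(\cG(a),W\cap V_N).
\]
The last term tends to $e_\infty(W)$ by Dini's theorem.

For $\nu=\mu_{N,a}$, choose $u_\nu\in W\cap V_N$ at distance less than $e_N(W)+\epsilon/2$ from $\cG(a')$ for all $a'$ with the same data as $a$. The set
\[
O_\nu=\{(N',a'):\ u_\nu\in V_{N'},\ \|u_\nu-\cG(a')\|_{H^r}<e_{N'}(W)+\epsilon/2\}
\]
is open in $\mathcal N\times K$ and contains the preimage of $\nu$. The image of its complement is compact and misses $\nu$. Hence $\nu$ has an open neighbourhood whose preimage lies in $O_\nu$. Take a finite partition of unity $\chi_j$ subordinate to such neighbourhoods of points $\nu_j$, and set $U=\sum_j\chi_ju_{\nu_j}$. Both properties follow by convexity.
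\end{proof}

\subsection{Approximation of the coefficients by two layers}

The lifting stores $x$, the data, a constant channel and many zero channels. Each layer writes its neurons into channels not yet used and has zero weights in all other rows. Those other channels merely gain the constant $\sigma(0)$. We choose the constant channel large enough to remain nonzero, so these shifts can be cancelled linearly. Thus every affine combination of the inputs and of earlier neurons is available to each later layer, in both its pointwise and its spectral part.

\begin{lemma}\label{lem:two}
Let $f:X\to V_n$ be continuous, with $n<\infty$ and any number of components, and let $\delta>0$. There are two layers with one mode and bandwidth one, and linear combinations of their channels, whose value on the input $(N,a)$ is given by a continuous function $\tilde f(\mu_{N,a})$ on $I^d$ with
\[
\sup_{\nu\in X}\|\tilde f(\nu)-f(\nu)\|_{C(I^d)}<\delta .
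\]
\end{lemma}

\begin{proof}
For some $h$, the function $\rho(t)=\sigma(t+h)-\sigma(t)$ is nonconstant. It is bounded because $\sigma$ is Lipschitz. The features $\nu\mapsto\int\rho(w\cdot z+b)\,d\nu$ are continuous and separate the points of $X$. By the Stone--Weierstrass theorem, there are a finite vector $\alpha(\nu)$ of features and a polynomial map $f_1$ with values in $V_n$ such that $f_1(\alpha(\nu))$ is uniformly within $\delta/2$ of $f(\nu)$.

The first layer computes the integrands of these features. By \eqref{eq:coef}, the zeroth mode of the second layer then supplies any linear combination of the entries of $\alpha(\nu)\phi_0(x)$. So the second layer can evaluate any shallow network at $(x,\alpha(\nu)\phi_0(x))$.

On the compact set of all such points, define
\[
f_2\big(x,\alpha\phi_0(x)\big)=f_1(\alpha)(x).
\]
This is well defined. If $\phi_0(x)\ne0$, the argument determines $\alpha$. If $\phi_0(x)=0$, then $x$ lies on a Dirichlet face by Lemma \ref{lem:phi}, and $f_1(\alpha)(x)=0$ for every $\alpha$. The function $f_2$ is continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map. Extend it continuously and approximate it within $\delta/2$ by a shallow network.
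\end{proof}

Only bounded functions are integrated here, so the construction makes sense at $N=\infty$ even for $s=0$.

\subsection{Approximation with exact BCs by the third layer}

Let $U$ be given by Lemma \ref{lem:reduce}. We split it as $U=U_0+U_1$ in one of two ways.

\emph{Situation I:} there is no Robin face, or $r\le3/2$. Put $U_0=U$ and $U_1=0$.

\emph{Situation II:} \eqref{eq:odd} holds, $m\ge2$, and $U$ takes values in $V_{m+1}+V^0$. Where $N\le m+1$, put $U_1=U$ and $U_0=0$. Elsewhere use a fixed linear splitting. Both maps are continuous and of finite rank, with $U_0\in V^0$ and $U_1\in V_{\min(m+1,N)}$.

We realize each output component separately.

\emph{The part $U_0$.} Both $V_\infty$ and $V^0$ are tensor products of their one-dimensional versions. Hence
\[
U_0(\nu)(x)=\sum_j\beta_j(\nu)\prod_{i=1}^du_{ji}(x_i)=\sum_j\beta_j(\nu)\phi_0(x)\prod_{i=1}^dp_{ji}(x_i),
\]
where the sum is finite, the $\beta_j$ are continuous, and $p_{ji}$ is the quotient of $u_{ji}$ by the $i$-th factor of $\phi_0$. By Lemma \ref{lem:phi}, $p_{ji}\in C^\infty(I)$. At an end that is not Dirichlet, numerator and denominator satisfy the same BC, so $p_{ji}'=0$ there. In Situation II, we also have $p_{ji}=0$ at the Robin ends.

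Let $q$ be as in Lemma \ref{lem:stable}. We make three approximations.
\begin{enumerate}
\item Apply Lemma \ref{lem:two} to $\beta_j(\nu)\phi_0$. Since $\int\phi_0\,d\lambda_N=1$ for all $N\ge2$, the $\lambda_N$-mean $\tilde\beta_j(\nu)$ of the result is uniformly close to $\beta_j(\nu)$.
\item Choose shallow networks $\psi_{ji}$ that are $C^q$-close to $p_{ji}$ and have \emph{exactly} the same values and first derivatives at $\pm1$. This is possible because these four continuous functionals map the dense subspace of shallow networks onto $\R^4$, so a small defect is removed by a small correction. The $\psi_{ji}(x_i)$ are computed in the first layer.
\item Choose a shallow network $F$ that is $C^q$-close to $z_0z_1\cdots z_d$ on a large cube centred at the origin, and put
\[
\mult(z)=\sum_{S\subset\{0,\dots,d\}}(-1)^{\#S}F(z^S),
\]
where $z^S$ is $z$ with the coordinates in $S$ replaced by zero. This is again a shallow network close to the product. It vanishes whenever one coordinate vanishes.
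\end{enumerate}
Using only its zeroth mode, the third layer computes
\[
u_0(\nu)(x)=\sum_j\mult\big(\tilde\beta_j(\nu)\phi_0(x),\psi_{j1}(x_1),\dots,\psi_{jd}(x_d)\big).
\]
By the chain rule, $\sup_\nu\|u_0(\nu)-U_0(\nu)\|_{C^q}$ can be made arbitrarily small.

On a Dirichlet face the first argument of $\mult$ vanishes, so $u_0=0$. On a Neumann face every argument has zero normal derivative, so $\partial_nu_0=0$. In Situation II, on a Robin face $x_i=\pm1$, the argument $\psi_{ji}$ vanishes together with its derivative, so $u_0=\partial_nu_0=0$. In both situations, $u_0(\nu)$ satisfies the BCs on all constrained faces.

\emph{The part $U_1$.} In Situation I put $u_1=0$. In Situation II, let $n=\min(m+1,N)$. Let $f(\nu)\in V_n$ be the polynomial whose Chebyshev coefficients with $|k|\le n-2$ equal the coefficients of $U_1(\nu)$ in the basis $\phi_k$. The map $f$ is continuous because $n$ is locally constant on $X$. Apply Lemma \ref{lem:two} to it, in further channels. A spectral layer with $m$ modes and bandwidth one forms
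\[
u_1(\nu)=\sum_{|k|\le n-2}\widehat{\tilde f(\nu)}_k\,\phi_k\in V_n ,
\]
and by \eqref{eq:odd} two neurons of the third layer transmit it exactly. Since $f(\nu)$ has degree at most $N$, its discrete and exact Chebyshev coefficients agree. By \eqref{eq:coef}, $u_1(\nu)$ is therefore as close as we like to $U_1(\nu)$ in $C^q$, uniformly in $\nu$.

\subsection{Completion of the proof}

Let $Q$ read out $u=u_0+u_1$. For $\nu=\mu_{N,a}$, the smooth function $u(\nu)-U(\nu)$ satisfies the BCs on the constrained faces, and $\Pi_NU(\nu)=U(\nu)$. Lemma \ref{lem:stable} gives
\[
\|\cG^N_\theta(a)-U(\nu)\|_{H^r}=\|\Pi_N(u(\nu)-U(\nu))\|_{H^r}\le C\|u(\nu)-U(\nu)\|_{C^q}\le\epsilon/2
\]
for all $N\ge2$ and $a\in K$, once the approximations are accurate enough. At $N=\infty$ the same bound holds without the projection. By Lemma \ref{lem:reduce}, the total error is at most $e_N(W)+\epsilon$.

For Theorem \ref{thm:uat}, take $W=V_\infty$. Cases (a) and (b) are Situation I. In case (c), writing $v=Rv+(v-Rv)$ shows that $V_\infty=V_3+V^0$, so Situation II applies with $m=2$. In case (d), it applies with $m=\max(2,M-1)$. For Theorem \ref{thm:robin}(a), use Situation II with $W=V_{m+1}+V^0$. \qed

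\section{Rigidity of GELU networks and proof of the Robin threshold}\label{app:rigid}

\subsection{Independence of nested error functions}

Let $\mathcal A_k$ be the ring of finite sums $\sum_ja_je^{g_j}$ with $a_j,g_j\in\C[y,X_1,\dots,X_k]$, viewed as entire functions on $\C^{k+1}$. We use the elementary fact that exponentials of polynomials whose pairwise differences are nonconstant are linearly independent over the polynomials. We also use Liouville's criterion \cite{rosenlicht}: for $f,g\in\C(z)$ with $g$ nonconstant, $fe^g$ has an elementary primitive only if $f=a'+ag'$ for some $a\in\C(z)$.

Call a list of functions \emph{reduced} if they are nonconstant and no two agree up to sign. For a reduced list of polynomials and $i\ne j$, the difference $\tau_i^2-\tau_j^2=(\tau_i-\tau_j)(\tau_i+\tau_j)$ is nonconstant.

\begin{lemma}\label{lem:liouville}
Let $\tau_1,\dots,\tau_n\in\C[z]$ be reduced. Suppose that
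\[
\sum_i\gamma_i\tau_i'e^{-\tau_i^2/2}=u'+c\,h'/h,
\]
where $\gamma_i,c\in\C$, and $u$ and $h\neq0$ belong to the fraction field of $\mathcal A_0$. Then all $\gamma_i$ vanish.
\end{lemma}

\begin{proof}
For $z_0\in\C$, the rule $ae^g\mapsto e^{g(z_0)-g(0)}ae^g$ defines an automorphism of $\mathcal A_0$, and of its fraction field, that commutes with differentiation. For a suitable $z_0$ it multiplies the $n$ exponentials on the left by distinct constants. Apply its powers $0,\dots,n-1$ and solve the resulting Vandermonde system. If $\gamma_i\ne0$, we find that $\tau_i'e^{-\tau_i^2/2}$ has an elementary primitive. Thus $\tau_i'=a'-\tau_i\tau_i'a$ for a rational $a$.

A pole of $a$ would be a pole of the right side. A nonzero polynomial $a$ would give the right side a degree greater than $\deg\tau_i'$. Finally, $a=0$ would give $\tau_i'=0$. Each is impossible.
\end{proof}

The next lemma is in the spirit of the structure theorems for exponentials and primitives \cite{rothstein}. We give a direct proof.

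\begin{lemma}\label{lem:indep}
Let $\tau_i\in\C[y,X_1,\dots,X_{i-1}]$, $1\le i\le k$, be reduced. Let $\Gamma_k\subset\C^{k+1}$ be the curve, parametrized by $y$, defined recursively by $X_i=E(\tau_i)$. Then no nonzero element of $\mathcal A_k$ vanishes identically on $\Gamma_k$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Assume the result for $k$, and let $\tau=\tau_{k+1}$. Restriction to $\Gamma_k$ embeds the fraction field $\F$ of $\mathcal A_k$ in the meromorphic functions of $y$.

The functions $y$ and $Y_i=X_i-E(\tau_i)$, $i\le k$, are global coordinates on $\C^{k+1}$. Their Jacobian matrix is unit triangular with entries in $\mathcal A_k$, and so is its inverse. Hence the coordinate vector fields $D=\partial/\partial y$ and $Z_i=\partial/\partial Y_i$ of this system are commuting derivations of $\F$. Since $\Gamma_k=\{Y=0\}$, the embedding turns $D$ into $d/dy$. In particular, an element of $\F$ killed by $D$ is a constant.

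Let $\xi(y)$ be the restriction of $E(\tau)$ to $\Gamma_k$. Then $\xi'=E'(\tau)D\tau\in\F$.

\emph{Step 1: there are no $u\in\F$, $h\in\F\setminus\{0\}$ and $c\in\C$ with $\xi'=u'+ch'/h$.} Otherwise, on a small ball in $\C^{k+1}$, the function $H=E(\tau)-u-c\log h$ satisfies $DH=0$. Each $Z_iH$ belongs to $\F$ and is killed by $D$, so it is a constant $\gamma_i$. Thus $H-\sum_i\gamma_iY_i$ is constant, that is,
\[
E(\tau)+\sum_{i\le k}\gamma_iE(\tau_i)=u+\sum_{i\le k}\gamma_iX_i+c\log h+\text{const}
\]
on the ball. Restrict this to a generic complex line meeting the ball. On it, $u$ and $h$ are defined, $h\ne0$, and $\tau_1,\dots,\tau_{k+1}$ remain reduced. Differentiation contradicts Lemma \ref{lem:liouville}.

\emph{Step 2: $\xi$ is transcendental over $\F$.} If $\xi^n+f_1\xi^{n-1}+\dots=0$ were its minimal equation, the differentiated equation would have lower degree and so be trivial. This gives $n\xi'+f_1'=0$, against Step 1.

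\emph{Step 3: if $g=g_n\xi^n+\dots+g_0\in\F[\xi]$ has degree $n\ge1$, then $e^g\notin\F(\xi)$.} Suppose that $e^g=h\prod_j\pi_j^{n_j}$, with $h\in\F$, integers $n_j$ and monic $\pi_j\in\F[\xi]$. Then
\[
g'-h'/h=\sum_jn_j\pi_j'/\pi_j .
\]
The left side is a polynomial in $\xi$. The right side is a proper rational function of $\xi$, because $\deg\pi_j'<\deg\pi_j$. Hence $g'=h'/h$. The coefficient of $\xi^n$ shows that $g_n$ is a nonzero constant. The coefficient of $\xi^{n-1}$ shows that $ng_n\xi'+g_{n-1}'$ equals $0$ or $h'/h$. Both contradict Step 1.

\emph{Step 4: conclusion.} A nonzero element of $\mathcal A_{k+1}$ can be written as $\sum_jA_je^{g_j}$, with nonzero $A_j\in\mathcal A_k[X_{k+1}]$ and distinct polynomials $g_j$ divisible by $X_{k+1}$. By Step 2, the $A_j$ remain nonzero on $\Gamma_{k+1}$. If the sum vanished there, the $e^{g_j}$ would be linearly dependent over $\F(\xi)$. Take a shortest relation, divide it by its first term, and differentiate. The result is a shorter relation, so all its coefficients vanish. Every term of the divided relation is therefore constant. This gives $e^{g_j-g_l}\in\F(\xi)$ for some $j\ne l$, against Step 3.
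\end{proof}

\subsection{Networks that satisfy a Robin condition}

\begin{prop}[Rigidity]\label{prop:rigid}
Let $\sigma$ be GELU, let $p_1,\dots,p_n$ be real polynomials on $\R^d$, let $w_{ji}\in\R$, and put
\begin{equation}\label{eq:net}
t_j=p_j+\sum_{i<j}w_{ji}\sigma(t_i),\qquad u=t_n .
\end{equation}
Let $u^{\mathrm{lin}}$ be the linear combination of the $p_j$ obtained by replacing $\sigma(t)$ with $t/2$. If $u$ satisfies the BC on a Robin face, then $u-u^{\mathrm{lin}}$ is constant on that face.
\end{prop}

\begin{proof}
We may assume $d\ge2$. By induction, $t_j=t_j^{\mathrm{lin}}+\sum_{i<j}\tilde w_{ji}\,t_iE(t_i)$ with constants $\tilde w_{ji}$. Restrict $t_1,\dots,t_{n-1}$ to the face. Delete the constant ones, and those that agree up to sign with an earlier one. What remains is a reduced list $\tau_1,\dots,\tau_k$. Since $tE(t)$ is even, we have on the face
\begin{equation}\label{eq:normal}
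\tau_j=\tilde p_j+\sum_{i<j}c_{ji}\tau_iE(\tau_i),\qquad u=u^{\mathrm{lin}}+c_0+\sum_{i=1}^kc_i\tau_iE(\tau_i),
\end{equation}
with polynomials $\tilde p_j$ and real constants. We must show that $c_1=\dots=c_k=0$.

All these functions are entire. Hence there is a line through the relative interior of the face, with parameter $y$, on which the list remains reduced. Restrict \eqref{eq:normal} to it and replace each $E(\tau_i)$ by a variable $X_i$. This defines recursively a reduced list of real polynomials, still written $\tau_j\in\R[y,X_1,\dots,X_{j-1}]$, and the polynomial
\[
f(y,X)=u^{\mathrm{lin}}(y)+c_0+\sum_ic_i\tau_iX_i .
\]
On $\Gamma_k$ they reproduce the original functions.

By the chain rule, $\partial_nu$ on the line is a polynomial in $y$ and the $\sigma'(t_i)$. Moreover,
\[
\sigma'(\pm t)=\tfrac12\pm\big(E(t)+tE'(t)\big).
\]
The Robin condition $u=-(\zeta/\eta)\partial_nu$ therefore gives a real polynomial $F$ such that
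\[
f(y,X)=F\big(y,X_1+\tau_1E'(\tau_1),\dots,X_k+\tau_kE'(\tau_k)\big)
\]
on an arc of $\Gamma_k$, and so on all of $\Gamma_k$. By Lemma \ref{lem:indep}, this holds on $\C^{k+1}$. Taylor's formula turns it into
\begin{equation}\label{eq:taylor}
f=\sum_{\alpha\in\mathbb N_0^k}\frac{\partial_X^\alpha F}{\alpha!}\ \prod_i\Big(\frac{\tau_i}{\sqrt{2\pi}}\Big)^{\alpha_i}\exp\Big(-\frac12\sum_i\alpha_i\tau_i^2\Big).
\end{equation}

Order the real polynomials modulo constants by the sign of the lexicographically leading coefficient. This is a total order compatible with addition, in which the $\tau_i^2$ are positive and distinct. Only $\alpha=0$ has a constant exponent in \eqref{eq:taylor}, so linear independence of the exponentials gives $f=F$.

Suppose that $F$ depends on some $X_i$, and choose such an $i$ with $\tau_i^2$ smallest. If $\partial_X^\alpha F\ne0$ and $\alpha$ is neither zero nor the $i$-th unit vector, then $\sum_j\alpha_j\tau_j^2>\tau_i^2$. The term containing $e^{-\tau_i^2/2}$ thus cancels with no other, and $\tau_i\,\partial_{X_i}F=0$. This is a contradiction, so $f=F$ is independent of $X$. If $i\ge1$ were the largest index with $c_i\ne0$, we would have $\partial_{X_i}f=c_i\tau_i\ne0$. Hence $c_1=\dots=c_k=0$.
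\end{proof}

\subsection{Proof of Theorem \ref{thm:robin}(b) and (c)}

Fix an OPNO with $m$ modes and the input $a=0$. For large $N$, the grid function $Q(v^{(L)})$ is the restriction of a function $u_N$ whose components have the form \eqref{eq:net}. The weights $w_{ji}$ do not depend on $N$. The polynomials $p_j$ have degree at most $m+1$ in each variable, and they depend on $N$ only through finitely many discrete Chebyshev coefficients of earlier layers. Since $\lambda_N\to\lambda$ weakly, \eqref{eq:coef} and induction over the layers show that these coefficients converge. Thus $u_N\to u$ uniformly, where $u$ has the same form and the same degree bound.

We may assume that the lower limit in (b) is finite. Along a subsequence realizing it, $\Pi_Nu_N$ converges weakly in $H^r$. Each fixed Chebyshev coefficient of $\Pi_Nu_N$ eventually equals the discrete coefficient of $u_N$, and so tends to the coefficient of $u$. These coefficients determine a function. They are continuous on $H^r$, because $H^r\subset L^p$ for some $p>2$ and the density of $\lambda$ lies in $L^{p'}$. The weak limit is therefore $u$, and
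\[
\liminf_{N\to\infty}\|\cG_\theta^N(0)-g\|_{H^r}\ge\|u-g\|_{H^r}.
\]
It remains to show that $u\in Y^r_m$.

For $r>3/2$, the trace and the normal derivative on a face are continuous on $H^r$. Hence $u$ satisfies all the BCs. By Proposition \ref{prop:rigid}, its trace on a Robin face is a polynomial of degree at most $m+1$ in each variable. As $u$ is smooth on the closed cube, this trace satisfies the BCs in the tangential variables. It thus belongs to the tensor product of the tangential spaces $V_{m+1}$.

With $R$ from Lemma \ref{lem:phi}, the one-dimensional map $\Pi_{m+1}+R(1-\Pi_{m+1})$ is a projection onto $V_{m+1}$ that preserves values at the Robin ends. Let $\Theta$ be the tensor product of these maps. Then $\Theta u\in V_{m+1}$ has the same Robin traces as $u$. So $u-\Theta u$ is smooth, satisfies the BCs and vanishes on the Robin faces. Choose $v_n\in V_\infty$ converging to it in $C^\infty$, as at the end of \ref{app:cheb}. The tensor product of the maps $1-R$ is continuous on $C^\infty$, sends $V_\infty$ into $V^0$, and fixes $u-\Theta u$. Applying it to $v_n$ shows that $u-\Theta u$ lies in the closure of $V^0$. This proves (b).

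For (c), let $x_i=\pm1$ be a Robin face and choose $j\ne i$. Every element of $Y^r_m$ has a trace on this face of degree at most $m+1$ in each variable, since such polynomials form a finite-dimensional space. Take $g=\phi_k\in V_\infty$ with $k_j=m$ and all other indices zero. By Lemma \ref{lem:phi}, its trace is nonzero. The trace has degree $m+2$ in $x_j$, because $\phi_m\notin V_{m+1}$. Hence $g\notin Y^r_m$. \qed

Finally, suppose that the biases are arbitrary polynomials. Consider two distinct constant inputs with targets $0$ and $g$. If both outputs stay bounded in $H^r$ as $N\to\infty$, the argument above gives limits $u$ and $\bar u$ that satisfy the BCs. The biases cancel in $\bar u^{\mathrm{lin}}-u^{\mathrm{lin}}$. By Proposition \ref{prop:rigid}, the Robin traces of $\bar u-u$ therefore have degree at most $m+1$ in each variable, and $\bar u-u\in Y^r_m$ as before. One of the two errors has upper limit at least $\frac12\dist(g,Y^r_m)$.

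\begin{thebibliography}{99}
\bibitem{meta} A.~Abdeljawad and M.~Y.~Rezoug, Universal approximation theorem for metaplectic neural operators, arXiv:2611.13991 (2026).
\bibitem{chen} T.~Chen and H.~Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, IEEE Trans.\ Neural Netw.\ 6 (1995), 911--917.
\bibitem{graph} T.~Furuya, D.~Mis, I.~Dokmani\'c, M.~V.~de Hoop and M.~Lassas, Function graph transformers universally approximate operators between function spaces, arXiv:2605.17968 (2026).
\bibitem{hornik} K.~Hornik, Approximation capabilities of multilayer feedforward networks, Neural Netw.\ 4 (1991), 251--257.
\bibitem{klm} N.~Kovachki, S.~Lanthaler and S.~Mishra, On universal approximation and error bounds for Fourier neural operators, J.\ Mach.\ Learn.\ Res.\ 22 (2021), no.~290.
\bibitem{no} N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart and A.~Anandkumar, Neural operator: learning maps between function spaces with applications to PDEs, J.\ Mach.\ Learn.\ Res.\ 24 (2023), no.~89.
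\bibitem{lagaris} I.~E.~Lagaris, A.~Likas and D.~I.~Fotiadis, Artificial neural networks for solving ordinary and partial differential equations, IEEE Trans.\ Neural Netw.\ 9 (1998), 987--1000.
\bibitem{lls} S.~Lanthaler, Z.~Li and A.~M.~Stuart, Nonlocality and nonlinearity implies universality in operator learning, arXiv:2304.13221 (2023).
\bibitem{fno} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart and A.~Anandkumar, Fourier neural operator for parametric partial differential equations, ICLR 2021.
\bibitem{opno} Z.~Liu, H.~Wang, K.~Bao, X.~Qian, H.~Zhang and S.~Song, Render unto numerics: orthogonal polynomial neural operator for PDEs with nonperiodic boundary conditions, arXiv:2206.12698 (2022).
\bibitem{mousavi} S.~Mousavi, S.~Mishra and L.~De Lorenzis, Imposing boundary conditions on neural operators via learned function extensions, arXiv:2602.04923 (2026).
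\bibitem{olech} C.~Olech, Approximation of set-valued functions by continuous functions, Colloq.\ Math.\ 19 (1968), 285--293.
\bibitem{pevny} T.~Pevn\'y and V.~Kova\v r\'ik, Approximation capability of neural networks on spaces of probability measures and tree-structured domains, arXiv:1906.00764 (2019).
\bibitem{pinkus} A.~Pinkus, Approximation theory of the MLP model in neural networks, Acta Numer.\ 8 (1999), 143--195.
\bibitem{rosenlicht} M.~Rosenlicht, Integration in finite terms, Amer.\ Math.\ Monthly 79 (1972), 963--972.
\bibitem{rothstein} M.~Rothstein and B.~F.~Caviness, A structure theorem for exponential and primitive functions, SIAM J.\ Comput.\ 8 (1979), 357--367.
\bibitem{boon} N.~Saad, G.~Gupta, S.~Alizadeh and D.~C.~Maddix, Guiding continuous operator learning through physics-based boundary constraints, ICLR 2023.
\bibitem{shen} J.~Shen, T.~Tang and L.-L.~Wang, Spectral Methods: Algorithms, Analysis and Applications, Springer, 2011.
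\bibitem{zero} U.~Subedi and A.~Tewari, Is zero-shot super-resolution possible in operator learning?, arXiv:2606.00296 (2026).
\end{thebibliography}

\end{document}
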